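# TOLL: Minimax Dynamic Regret for Satellite Topology Reconfiguration without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Norberto, Ferreira and Soares recently analyzed the online reconfiguration of a constellation of $n$ satellites over $T$ rounds. Against comparators of path length $\mathcal P$, their regret bound has order $\sqrt{T(1+\mathcal P)}$, plus errors from an ADMM inner loop. Their logarithmic static bound, like the faster dynamic bounds now known for strongly convex losses, diverges as the smallest squared utility $\mu$ tends to zero. We introduce **Topology Optimization through Link-wise Learning (TOLL)** and determine the minimax dynamic regret of this problem up to logarithmic factors. For bounded degrees and known connection weights, it is
$$\min\Big\{n^2+n^{4/3}T^{1/3}\mathcal P^{2/3},\ \ n\sqrt{T(1+\mathcal P)},\ \ nT\Big\}$$
for every $\mu$, including $\mu=0$. TOLL attains this rate without knowing $\mathcal P$, always plays a feasible Laplacian, and has no residual error terms. Its static regret is $O(n^2\log T)$ for $T\ge n^3$, which is optimal. We also determine the minimax rate when the connection weights are adversarial.

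## 1 Introduction

The links available to a satellite, and their value, change as a constellation moves. The formulation of [2], called GUTO in [1], treats this as online convex optimization. The decision is a degree-constrained graph Laplacian. The cost is a utility-weighted squared distance to a connectivity matrix, minus a linear reward for connections.

The ASTRA framework [1] applies online gradient descent (OGD) and approximates its projections by ADMM. It has two guarantees. If all squared utilities are at least $\mu>0$, the cost is $\mu$-strongly convex, so exact OGD has static regret $O((L^2/\mu)\log T)$ [1, Theorem 3.1]. With step size $\eta$ and inexact projections, the dynamic regret is at most [1, Section 3.3]
$$\frac{D^2+2D(1+\mathcal P)}{2\eta}+\frac{\eta L^2T}{2}+L\kappa\sum_t\|r_t\|_F+\frac1\eta\sum_t\Big(De_t+\frac{e_t^2}2\Big).\tag{1}$$
Here $L$ bounds the gradients, $D$ is the diameter, $\kappa$ is a regularity constant, $r_t$ is the ADMM residual, and $e_t$ is an assumed bound on the projection error. The played matrices may be infeasible.

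**Contributions.** We keep the objective and the feasible set of [1] and strengthen both guarantees. We:

- **Remove strong convexity.** With known connection weights, we obtain logarithmic static regret and the $T^{1/3}\mathcal P^{2/3}$ dynamic rate for all utility matrices. Their entries may vanish in an arbitrary time-varying pattern.
- **Remove the inner-loop errors.** Every play is feasible, and the work per round is bounded in advance.
- **Isolate the role of $\mu$.** It matters only when the connection weights are unknown, and then only through the diagonal utilities.
- **Prove matching lower bounds.** The rates are optimal in $n$, $T$, $\mathcal P$ and $\mu$ simultaneously, up to a factor $O(\log^2(nT))$.

## 2 Related Work and Background

**Dynamic regret.** For convex losses, the optimal order is $\sqrt{T(1+\mathcal P)}$ [3]. Baby and Wang [4, 5] obtained $T^{1/3}\mathcal P^{2/3}$ for curved losses. Wang et al. [6, Theorem 3] proved the dimension-free bound
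$$\tilde O\big(L^2/\mu+(L^4T\mathcal P^2/\mu)^{1/3}\big)\tag{2}$$
for $\mu$-strongly convex losses, using exact projections; see also [7]. Li et al. [8] found the optimal dimension dependence for exp-concave losses.

These results do not give our rate. Bound (2) diverges as $\mu\to0$. With zero utilities and a nonzero reward, the topology cost need not be exp-concave. Without the reward, its dimension and inverse exp-concavity constant can both have order $n^2$, so the exp-concave bounds start at $n^4$.

**Exponential weights.** Several of our tools are borrowed. Product weights with a constrained mean come from Component Hedge and Component iProd [9, 10], and the square-root branch of our bound is the usual rate of such entropic methods. The quadratic surrogate is that of MetaGrad [11]. Fixed share [12] over a continuum was used for dynamic regret in [13], with a relative-entropy projection. Dyadic lifetimes follow [14]. Replacing the comparator by an unbiased random sequence with few switches is the idea of [6], which we apply to each coordinate.

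**Inexact projections.** Mirror Sinkhorn [15] replaces entropic projections by single scaling steps on transport polytopes. Our sweep is likewise one pass of cyclic Bregman projections. We first rewrite the Laplacian constraints so that one pass gives exact feasibility and preserves the curvature of each entry.

## 3 TOLL: Topology Optimization through Link-wise Learning

We first state the problem and the main result. We then explain how feasibility is enforced and present the online algorithm.

### 3.1 The topology objective

Let $n\ge4$ and $T\ge2$, and let the degree limits satisfy $1\le d_i\le d\le n-1$. The feasible set and the costs are
$$\mathcal C=\{X\in\mathbb R^{n\times n}: X=X^\top,\ X\mathbf 1=0,\ -1\le X_{ij}\le0\ (i\ne j),\ 0\le X_{ii}\le d_i\},$$
$$f_t(X)=\tfrac12\|(X-P_t)\odot U_t\|_F^2-\operatorname{Tr}(\Lambda_t\odot X),$$
where $\odot$ is the entry-wise product.

**Assumption 3.1.** The entries of $P_t$ lie in $[-1,0]$. The utilities satisfy $\mu\le U_{t,ij}^2\le1$, where $\mu\in[0,1]$ may be zero. The matrix $\Lambda_t$ is diagonal, with $|\Lambda_{t,ii}|\le\lambda\le1$.

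The upper bounds on $U_t$ and $\Lambda_t$ only fix the unit of cost. The learner plays $X_t$ before seeing $P_t$ and $U_t$. We say that the connection weights are *known* if $\Lambda_t$ is available before the play, and *unknown* otherwise. The experiments of [1] use the constant, hence known, weights $\Lambda_t=10^{-4}I$.

For comparators $Y_t\in\mathcal C$ with $\sum_{t<T}\|Y_{t+1}-Y_t\|_F\le\mathcal P$, let
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(X_t)-f_t(Y_t)\big).$$
For $a\in[1,\infty]$ and $p\ge0$, define
$$\Phi(a,p)=\min\big\{a+a^{1/3}T^{1/3}p^{2/3},\ \sqrt{T(1+p)},\ T\big\},$$
where the first entry is infinite if $a=\infty$.

**Theorem 3.2 (Dynamic regret for arbitrary utilities).** *Under Assumption 3.1, the deterministic algorithm TOLL plays $X_t\in\mathcal C$ in every round and has the following guarantees.*

*(i) With known weights, and without knowledge of $\mu$ or $\mathcal P$,*
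$$\mathrm{Regret}_T=O\big(d^3\log^2(nT)\big)\cdot n\,\Phi(n,\mathcal P).$$
*Against a fixed comparator, $\mathrm{Regret}_T=O(d^2n^2\log(nT))$.*

*(ii) With unknown weights, and given $\mu$ and $\mathcal P$,*
$$\mathrm{Regret}_T=O\big(d^3\log^2(nT)\big)\cdot n\Big[\Phi(n,\mathcal P)+\Phi\big(1/\mu,\ \mathcal P/\sqrt n\big)\Big].$$
*Here the condition $U_{t,ij}^2\ge\mu$ is needed only for $i=j$.*

*(iii) Each round takes $O\big(n^2(1+d\lambda\sqrt T)\log^2(nT)\big)$ operations.*

All hidden constants are absolute. We count real arithmetic operations and evaluations of $\exp$, $\ln$ and $\operatorname{erf}$. For $\lambda=10^{-4}$ and $T\le10^8$ we have $\lambda\sqrt T\le1$, so a round takes nearly linear time in the size of its input. The proof is in Appendix C.

### 3.2 Price-based efficient implementation

**From Laplacians to packing constraints.** We use one coordinate $x_{ij}$ per link $\{i,j\}$ and one coordinate $x_i$ per satellite. The latter is the fraction of its capacity declared idle. There are $N=n(n+1)/2$ coordinates, indexed by $e$. Set
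$$(Ax)_i=\sum_{j\ne i}x_{ij}+d_ix_i,\qquad b_i=d_i,\qquad\mathcal Q=\{x\in[0,1]^N:Ax\le b\}.$$
Let $X(x)$ be the Laplacian with link weights $x_{ij}$. For $Y\in\mathcal C$, define $u(Y)$ by $u_{ij}=-Y_{ij}$ and $u_i=1-Y_{ii}/d_i$.

Put $\bar\Lambda_t=\Lambda_t$ for known weights and $\bar\Lambda_t=\lambda I$ for unknown weights. Then $\gamma_{t,i}=\bar\Lambda_{t,ii}-\Lambda_{t,ii}$ lies in $[0,2]$. Define
$$\phi_{t,ij}(v)=\tfrac12U_{t,ij}^2(v+P_{t,ij})^2+\tfrac12U_{t,ji}^2(v+P_{t,ji})^2,$$
$$\phi_{t,i}(v)=c_{t,i}\big(d_i(1-v)\big),\qquad c_{t,i}(s)=\tfrac12U_{t,ii}^2(s-P_{t,ii})^2+\gamma_{t,i}s.$$
Let $h_{t,ij}=-\bar\Lambda_{t,ii}-\bar\Lambda_{t,jj}$ and $h_{t,i}=0$. The vector $h_t$ is available before the play. The lifted cost is
$$F_t(x)=\sum_e\phi_{t,e}(x_e)+\langle h_t,x\rangle.$$

**Lemma 3.3.** *If $x\in\mathcal Q$, then $X(x)\in\mathcal C$ and $f_t(X(x))\le F_t(x)$. If $Y\in\mathcal C$, then $u(Y)\in\mathcal Q$ and $F_t(u(Y))=f_t(Y)$.*

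*Proof.* For $X=X(x)$, the constraints give $0\le X_{ii}\le d_i(1-x_i)$. Also,
$$F_t(x)-f_t(X)=\sum_i\big[c_{t,i}(d_i(1-x_i))-c_{t,i}(X_{ii})\big].$$
Each $c_{t,i}$ is nondecreasing on $[0,\infty)$, which proves the first claim. For $x=u(Y)$ we have $X=Y$ and $Y_{ii}=d_i(1-x_i)$, which proves the second. ∎

**Prices.** Fix the constants
$$\beta=(d+2)^2,\qquad\eta_0=\frac1{8\beta},\qquad\alpha=\frac1{8NT},\qquad\delta=\frac nT,\qquad\xi=\frac1{8nT}.$$
Each coordinate has a learning rate $\eta_e\in[\eta_0/T,1/4]$ and a probability measure $q_e$ on $[0,1]$. For $\theta\in\mathbb R^N$, put
$$\Gamma_e(\theta_e)=\frac1{\eta_e}\ln\int \exp(-\eta_e\theta_ev)\,dq_e(v),\qquad\Gamma(\theta)=\sum_e\Gamma_e(\theta_e),\qquad m=-\nabla\Gamma.$$
Thus $m_e(\theta)$ is the mean of the tilted probability measure proportional to $\exp(-\eta_e\theta_ev)\,dq_e(v)$. It depends only on $\theta_e$ and is nonincreasing.

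Let $A_i$ be row $i$ of $A$. A satellite enforces its constraint by adding a nonnegative multiple of $A_i$, its price, to $\theta$. Since $A\ge0$, this cannot break another satellite's constraint.

> **Algorithm 1: Sweep($\theta$)**
>
> 1. For $i=1,\dots,n$:
>    - Let $s^*$ be the least $s\ge0$ with $(Am(\theta+sA_i))_i\le d_i$.
>    - Find $s_i\in[s^*,s^*+\xi]$ by bisection, and replace $\theta$ by $\theta+s_iA_i$.
> 2. Return $(s_1,\dots,s_n)$.

The linear term $h_t$ has no curvature, so treating it as part of an ordinary gradient would lose the fast rate. We include it in the prices instead.

> **Algorithm 2: Price($h$)**
>
> 1. Set $\nu^0=\mathrm{Sweep}(0)$ and $\theta^0=A^\top\nu^0$. If $h=0$, return $\nu^0$.
> 2. Let $R=\|h\|_\infty$ and $\psi(y)=\Gamma(\theta^0+h+A^\top y)+\langle b,y\rangle$. By the method of Appendix A, find $y\in[0,R]^n$ with
> $$\operatorname{gap}(y):=\max_{y'\in[0,R]^n}\langle\nabla\psi(y),y-y'\rangle\le\delta/2.$$
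> 3. Return $\nu^0+y+\mathrm{Sweep}(\theta^0+h+A^\top y)$.

**Lemma 3.4 (Price certificate).** *Suppose that $q_e(\{0\})\ge\alpha$ for all $e$, and that $\|h\|_\infty\le2$. Let $\nu=\mathrm{Price}(h)$, $\theta=h+A^\top\nu$ and $x=m(\theta)$. Then $\nu\ge0$, $x\in\mathcal Q$, and*
$$\Gamma(\theta)+\langle b,\nu\rangle+\langle h,x\rangle\le\delta.\tag{3}$$
*The computation takes $O\big(n^2(1+d\|h\|_\infty\sqrt T)\log(nT)\big)$ operations and evaluations of the scalar functions $m_e$.*

The proof is in Appendix A.

### 3.3 Online solution

Each $q_e$ is stored as a sum of nonnegative measures, called components. There is an atom at $0$, one permanent component, and some temporary components. Let $2^{k(s)}$ be the largest power of two dividing $s$. The temporary component born in round $s$ is present in rounds $s,\dots,s+2^{k(s)}-1$.

> **Algorithm 3: TOLL**
>
> For each $e$, give the atom mass $1-\alpha$, and let the permanent component be uniform on $[0,1]$ with mass $\alpha$. For $t=1,\dots,T$:
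>
> 1. For each $e$, delete expired components and rescale the rest to total mass $1-2\alpha$. Add mass $\alpha$ to the atom, and add a uniform temporary component of mass $\alpha$. The resulting probability measures define $\Gamma_t$ and $m_t$.
> 2. Set $\nu_t=\mathrm{Price}(h_t)$, $\theta_t=h_t+A^\top\nu_t$ and $x_t=m_t(\theta_t)$. Play $X_t=X(x_t)$.
> 3. Observe $f_t$ and set $g_{t,e}=\phi_{t,e}'(x_{t,e})$.
> 4. Multiply each component of coordinate $e$ by $\exp(\eta_e\rho_{t,e}(v))$, where
> $$\rho_{t,e}(v)=-\theta_{t,e}v-\Gamma_{t,e}(\theta_{t,e})-g_{t,e}(v-x_{t,e})-\eta_eg_{t,e}^2(v-x_{t,e})^2.$$

With known weights, all rates equal $\eta_0$. With unknown weights, the satellite coordinates use the rate specified in Appendix C.

**Theorem 3.5 (Entry-wise second-order bound).** *Run Algorithm 3 with any vectors $h_t,g_t$ satisfying $\|h_t\|_\infty\le2$ and $\eta_e|g_{t,e}|\le1/2$. Let $u_1,\dots,u_T\in\mathcal Q$, and put*
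$$S_e=\sum_{t<T}|u_{t+1,e}-u_{t,e}|,\qquad\ell=\ln(T/\alpha)+3,\qquad J=\lfloor\log_2T\rfloor+1.$$
*For all integers $K_e\in[1,T]$,*
$$\sum_t\langle g_t+h_t,x_t-u_t\rangle\le n+\sum_e\Delta_e+\sum_{t,e}\eta_eg_{t,e}^2(x_{t,e}-u_{t,e})^2,\tag{4}$$
*where*
$$\Delta_e=\frac{1/N+\ell\min\{1,K_eu_{1,e}\}+J\ell K_eS_e}{\eta_e}+\eta_e\sum_tg_{t,e}^2\min\Big\{\frac1{K_e^2},\frac{u_{t,e}}{K_e}\Big\}.$$

The proof is in Appendix B. The integers $K_e$ appear only in the analysis. Neither the prices nor $h_t$ enter the last sum in (4). Each of its terms can therefore be charged to the curvature of the same entry in the same round. When the utility of a link vanishes, so does its $g_{t,e}$.

**Remark 3.6.** In Theorem 3.2(i), $\mathcal P$ may be replaced by $S/n\le\mathcal P$, where $S=\sum_{t<T}\sum_{i\le j}|Y_{t+1,ij}-Y_{t,ij}|$. Indeed, the proof uses the path length only to bound sums of the $S_e$. This is much stronger when few links change at a time.

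**Remark 3.7 (One sweep per round).** Suppose that $\mu>0$, as in [1, Theorem 3.1], and that $\chi=1+\lambda^2/\mu\le T$. Then one may add $h_t$ to $g_t$, call Price(0), and use the rate $\eta_0/\chi$ on links. A round costs $O(n^2\log^2(nT))$, and the regret bounds grow by at most the factor $\chi$. Appendix C verifies this.

## 4 Optimality and Comparison

**Theorem 4.1 (Lower bounds).** *There is an absolute constant $c>0$ such that the following holds for all $n\ge4$, $T\ge2$, $\mathcal P\ge0$ and $\mu\in[0,1]$. Take any possibly randomized learner playing in $\mathcal C$. For each item below, some cost sequence satisfying Assumption 3.1 and some comparator of path length at most $\mathcal P$ force expected regret at least:*

*(i) $c\,n\,\Phi(n,\mathcal P)$, with all utilities equal to $1$ and $\Lambda_t=0$;*

*(ii) $c\,n^2\ln(1+T/n^2)$, with the same utilities and weights and a fixed comparator;*

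*(iii) $c\,n\,\Phi(1/\mu,\mathcal P/\sqrt n)$, with unknown weights and $\lambda=1$.*

The proof is in Appendix D. For bounded $d$, both dynamic bounds of Theorem 3.2 are thus minimax optimal up to $O(\log^2(nT))$. With known weights, the minimax static regret is $\Theta(n^2\log T)$ for $T\ge n^3$. In that setting, arbitrary utilities are no harder than all-ones utilities.

**State-of-the-art comparison.** For bounded $d$, we have $D=\Theta(\sqrt n)$ and a worst-case gradient norm $L=\Theta(n)$. The table substitutes these values, writes $Z=T^{1/3}\mathcal P^{2/3}$, and omits logarithms.

| Method | Regret bound |
|---|---|
| ASTRA-OGD, bound (1), best step size | $n^{3/2}\sqrt T+n^{5/4}\sqrt{T\mathcal P}$, plus inner-loop errors |
| Exact OGD, fixed comparator [1] | $n^2/\mu$ |
| Wang et al., bound (2), exact projections | $n^2/\mu+\mu^{-1/3}n^{4/3}Z$ |
| TOLL, known weights | $\min\{n^2+n^{4/3}Z,\ n\sqrt{T(1+\mathcal P)}\}$ |
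| TOLL, unknown weights | $\min\{n^2+n/\mu+(n^{4/3}+\mu^{-1/3}n^{2/3})Z,\ n\sqrt{T(1+\mathcal P)}\}$ |

**Limitations.** Like those of [1], our guarantees concern fractional topologies, before rounding. The comparison is worst-case, and bounds in terms of $L$ can be smaller on particular instances with $L\ll n$. We have not optimized the dependence on $d$. Theorem 4.1(iii) uses weights of both signs. Operation counts assume real arithmetic, and we report no experiments.

## Conclusions

We determined the minimax dynamic regret of online topology reconfiguration, up to logarithms, for bounded degrees. With known connection weights, fast rates need neither strong convexity nor exact projections. It remains open to close the logarithmic gap and to remove the factor $\lambda\sqrt T$ from the running time when utilities vanish.

## A Proof of Lemma 3.4

Let $V_e$ be the variance of the tilted measure of coordinate $e$. Since this measure is supported on $[0,1]$,
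$$m_e'=-\eta_eV_e,\qquad0\le V_e\le\min\{m_e,1/4\}.\tag{5}$$
In particular, $\Gamma$ is convex. Also $\Gamma(0)=0$. The nonzero entries of $A$ are at least $1$, its row sums are at most $2n$, and its column sums are at most $2d$.

**Lemma A.1.** *Let $\theta\ge-2$ entry-wise, $s=\mathrm{Sweep}(\theta)$ and $\theta'=\theta+A^\top s$. Then:*

*(a) $Am(\theta')\le b$;*

*(b) $\Gamma(\theta')+\langle b,s\rangle\le\Gamma(\theta)+n^2\xi$;*

*(c) $\|m(\theta')-m(\theta)\|_1\le\|(Am(\theta)-b)_+\|_1+n^2\xi$.*

*The sweep uses $O(n^2\log(nT))$ scalar evaluations.*

*Proof.* If $\theta_e>0$, the atom at zero gives
$$m_e\le\alpha^{-1}\sup_{v\ge0}v\exp(-\eta_e\theta_ev)\le\frac1{\alpha\eta_e\theta_e}.$$
At $s=2+2nT/(\alpha\eta_0)$, every mean in row $i$ is therefore at most $1/(2n)$, and constraint $i$ holds. So $s^*$ exists and is polynomially bounded in $n,T$. Bisection takes $O(\log(nT))$ steps, each involving $n$ coordinates.

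Constraint $i$ holds after step $i$, and later steps only decrease the means. This proves (a).

Let $\tilde\theta$ be the vector before step $i$. The function $s\mapsto\Gamma(\tilde\theta+sA_i)+d_is$ has derivative $d_i-(Am(\tilde\theta+sA_i))_i$. This is negative on $[0,s^*)$ and at most $n$ everywhere. The function thus increases by at most $n\xi$ between $0$ and $s_i$. Summing over $i$ gives (b).

Between $0$ and $s^*$, the total decrease of the means is at most the decrease of $(Am)_i$. The latter equals the current violation of constraint $i$, which is at most its initial violation. By (5), passing from $s^*$ to $s_i$ adds at most $n\xi$. Summing gives (c). ∎

**The certificate.** If $h=0$, Lemma A.1 proves the claim. Otherwise, write
$$\theta^1=\theta^0+h+A^\top y,\qquad x^1=m(\theta^1),\qquad\nu^1=\mathrm{Sweep}(\theta^1).$$
Since $\theta^1\ge-2$, Lemma A.1(a) gives $x\in\mathcal Q$. Part (b), convexity of $\Gamma$, part (b) again, and part (c) give, in this order,
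$$\begin{aligned}
\Gamma(\theta^0)+\langle b,\nu^0\rangle&\le n^2\xi,\\
\Gamma(\theta^1)&\le\Gamma(\theta^0)-\langle h+A^\top y,x^1\rangle,\\
\Gamma(\theta)+\langle b,\nu^1\rangle&\le\Gamma(\theta^1)+n^2\xi,\\
\langle h,x\rangle&\le\langle h,x^1\rangle+R\|(Ax^1-b)_+\|_1+2n^2\xi.
\end{aligned}$$
Adding these shows that the left side of (3) is at most
$$\langle y,b-Ax^1\rangle+R\|(Ax^1-b)_+\|_1+4n^2\xi.$$
Because $\nabla\psi(y)=b-Ax^1$, the first two terms sum to $\operatorname{gap}(y)\le\delta/2$. The last term equals $\delta/2$. This proves (3).

**Computing $y$.** For $y\in[0,R]^n$, the argument of $\Gamma$ in $\psi$ is at least $\theta^0-2$. By (5), each mean there is at most $\exp(1/2)\,m_e(\theta^0)\le2m_e(\theta^0)$. The Hessian $A\operatorname{diag}(\eta_eV_e)A^\top$ is symmetric with nonnegative entries, and its $i$-th row sum is at most
$$\tfrac14\cdot2d\cdot2\,(Am(\theta^0))_i\le d^2.$$
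So $\psi$ is $d^2$-smooth on the box.

Let $\sigma=1/(TR^2)$ and $\Psi(y)=\psi(y)+\frac\sigma2\|y\|^2$, and let $y^*$ minimize $\Psi$ on the box. We use the accelerated gradient method for a $\sigma$-strongly convex, $(d^2+\sigma)$-smooth function on a convex set [16, Section 3.3]. It queries gradients only in that set. Started at $0$, after $k$ iterations it satisfies
$$\Psi(y_k)-\Psi(y^*)\le\Big(1-\sqrt{\tfrac{\sigma}{d^2+\sigma}}\Big)^k\Big[\Psi(0)-\Psi(y^*)+\tfrac\sigma2\|y^*\|^2\Big].$$
The bracket equals $\psi(0)-\psi(y^*)$, which is at most $4n^2$ because $\|\nabla\psi\|_\infty\le2n$.

Put $\Omega=5d^2n\ge(d^2+\sigma)nR^2$ and $\tau=\delta/(4\Omega)\le1$. After $O((1+dR\sqrt T)\log(nT))$ iterations, each using $O(n^2)$ scalar evaluations, we have $\Psi(y)-\Psi(y^*)\le\tau\delta/8$. For every $y'$ in the box, smoothness then gives
$$-\tau\delta/8\le\Psi(y+\tau(y'-y))-\Psi(y)\le-\tau\langle\nabla\Psi(y),y-y'\rangle+\tau^2\Omega/2.$$
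Hence $\langle\nabla\Psi(y),y-y'\rangle\le\delta/4$. Finally,
$$\langle\nabla\psi(y),y-y'\rangle\le\delta/4+\sigma\langle y,y'-y\rangle\le\delta/4+\sigma nR^2/4=\delta/2.\qquad∎$$

## B Proof of Theorem 3.5

**Lemma B.1.** *Fix a coordinate $e$, an interval $I\subseteq\{1,\dots,T\}$ and $v\in\{0\}\cup[1/T,1]$. Then*
$$\eta_e\sum_{t\in I}\rho_{t,e}(v)\le J\ell.$$
*If $I$ starts at round $1$, the bound improves to $\ell$. If in addition $v=0$, it improves to $1/N$.*

*Proof.* Drop the index $e$. Step 4 first tilts the measure into a probability measure with mean $x_t$. It then multiplies by $\exp(-z-z^2)$, where $z=\eta g_t(v-x_t)$ has mean zero and $|z|\le1/2$. On this range, $\exp(-z-z^2)\le1-z$. So the total mass after Step 4 is at most $1$.

Consequently, every rescaling in Step 1 has factor at least $1-2\alpha$. Note also that
$$(1-2\alpha)^{T+1}\ge1-\frac1{2N}\ge\exp(-1/N).$$

Suppose $v=0$. The atom has mass at least $\alpha$ after Step 1 of the first round of $I$, and at most $1$ after the last round. Thus $\eta\sum_I\rho_t(0)\le\ln(1/\alpha)+1\le\ell$. If $I$ starts at round $1$, the initial mass $1-\alpha$ gives the bound $1/N$.

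Suppose $v\ge1/T$. Since $\theta_t\ge-2$, we have $\eta\rho_t'\le\frac12+\frac12+\frac12\le2$ on $[0,1]$. Hence
$$\eta\rho_t(v')\ge\eta\rho_t(v)-2/T\qquad\text{for }v'\in[v-1/T,v].$$
Assume that a uniform component is created at the start of $I$ and is present throughout $I$. Its final mass on $[v-1/T,v]$ is at most $1$, so
$$1\ge\frac\alpha T\exp\Big(\eta\sum_{t\in I}\rho_t(v)-3\Big).$$
This gives the bound $\ell$. If $I$ starts at round $1$, the permanent component serves.

A general interval is covered by starting at its first round $s$ and repeatedly replacing $s$ by $s+2^{k(s)}$. Each replacement increases $k(s)$. At most $J$ temporary components are therefore needed, and each contributes at most $\ell$. ∎

**Rounding the comparator.** Fix the run of the algorithm. Let $\omega$ be uniform on $[0,1)$, and set
$$v_{t,e}=\lfloor K_eu_{t,e}+\omega\rfloor/K_e\ \in\ \{0\}\cup[1/T,1].$$
Then
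$$\mathbb Ev_{t,e}=u_{t,e},\qquad\operatorname{Var}v_{t,e}\le\min\{K_e^{-2},u_{t,e}/K_e\},\qquad\Pr(v_{1,e}\ne0)=\min\{1,K_eu_{1,e}\}.$$
The rounding is monotone in $u_{t,e}$, so
$$\Pr(v_{t+1,e}\ne v_{t,e})\le K_e\,\mathbb E|v_{t+1,e}-v_{t,e}|=K_e|u_{t+1,e}-u_{t,e}|.$$
Apply Lemma B.1 to the maximal intervals on which $v_{t,e}$ is constant, and take expectations:
$$\mathbb E\sum_t\rho_{t,e}(v_{t,e})\le\frac{1/N+\ell\min\{1,K_eu_{1,e}\}+J\ell K_eS_e}{\eta_e}.\tag{6}$$

**Using the certificate.** Since $\nu_t\ge0$ and $Au_t\le b$, inequality (3) gives
$$-\langle\theta_t,u_t\rangle-\Gamma_t(\theta_t)\ge-\langle h_t,u_t\rangle-\langle b,\nu_t\rangle-\Gamma_t(\theta_t)\ge\langle h_t,x_t-u_t\rangle-\delta.$$
Only the mean $u_t$ needs to be feasible here. By the definition of $\rho_{t,e}$,
$$\mathbb E\sum_e\rho_{t,e}(v_{t,e})\ge\langle g_t+h_t,x_t-u_t\rangle-\delta-\sum_e\eta_eg_{t,e}^2\big[(x_{t,e}-u_{t,e})^2+\operatorname{Var}v_{t,e}\big].$$
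Sum over $t$, and use (6) and $\delta T=n$. This proves (4). ∎

## C Proof of Theorem 3.2

**Lemma C.1.** *For $a\in[1,\infty]$ and $0\le p\le T$, let*
$$W_{a,p}(K)=\min\{a,K\}+pK+T\min\{a/K^2,1/K\}.$$
*Some integer $K\in[1,T]$ satisfies $W_{a,p}(K)\le4\Phi(a,p)$.*

*Proof.* The choice $K=1$ gives at most $3T$. The choice $K=\lceil\sqrt{T/(1+p)}\rceil$ gives at most $(1+p)K+T/K\le4\sqrt{T(1+p)}$.

For finite $a$, take $K=\min\{T,\lceil(aT/p)^{1/3}\rceil\}$, with $K=T$ if $p=0$. Since $aT\ge p$, we have $pK\le2a^{1/3}T^{1/3}p^{2/3}$. Also $Ta/K^2\le a+a^{1/3}T^{1/3}p^{2/3}$. This gives the remaining branch. ∎

**Feasibility and cost.** Lemmas 3.3 and 3.4 give $X_t\in\mathcal C$. Temporary components with the same value of $k(s)$ have disjoint lifetimes, so each coordinate holds at most $J+2$ components. Apart from the atom, each has a density on $[0,1]$ that is the exponential of a concave quadratic. Its mass and first moment have closed forms in $\exp$ and $\operatorname{erf}$. A scalar evaluation therefore costs $O(\log T)$, and Lemma 3.4 proves (iii).

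**Cancelling the quadratic terms.** Use the rate $\eta_0$ on links and $\eta_0/a'$ on satellites, where $a'\in[1,T]$ is chosen below. On a link,
$$|g_{t,e}|\le\phi_{t,e}''\le2,\qquad\text{so}\qquad g_{t,e}^2\le2\phi_{t,e}''.$$
On satellite $i$, we have $\phi_{t,i}''=d_i^2U_{t,ii}^2$ and
$$|g_{t,i}|\le d(d+3)\le\beta,\qquad g_{t,i}^2\le2\beta\phi_{t,i}''+2d_i^2\gamma_{t,i}^2.$$
So Theorem 3.5 applies. Take $u_t=u(Y_t)$. By Lemma 3.3,
$$f_t(X_t)-f_t(Y_t)\le\langle g_t+h_t,x_t-u_t\rangle-\tfrac12\sum_e\phi_{t,e}''(x_{t,e}-u_{t,e})^2.$$
Therefore
$$\mathrm{Regret}_T\le n+\sum_e\Delta_e+\sum_{t,e}\big(\eta_eg_{t,e}^2-\tfrac12\phi_{t,e}''\big)_+.\tag{7}$$
Links contribute nothing to the last sum. For satellites,
$$\eta_ig_{t,i}^2-\tfrac12\phi_{t,i}''\le\frac{d_i^2}4\Big(\frac{\gamma_{t,i}^2}{\beta a'}-U_{t,ii}^2\Big).\tag{8}$$
The right side is always at most $1/a'$. It is nonpositive if $\gamma_{t,i}=0$ or if $a'=1/\mu$.

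**Summing over coordinates.** Put $p=\min\{\mathcal P,T\}$ and $p'=\min\{\mathcal P/\sqrt n,T\}$. The degree limits and Cauchy–Schwarz give
$$\sum_{\text{links}}u_{t,e}\le nd/2,\qquad\sum_{\text{links}}S_e\le ndp,\qquad\sum_iS_i\le np'.$$
Take $K_e=K$ on links and $K_e=K'$ on satellites. Since $|g_{t,e}|\le\beta$,
$$\sum_{\text{links}}\Delta_e=O(\beta J\ell)\,nd\,W_{n,p}(K),\qquad\sum_i\Delta_i=O(\beta J\ell)\,n\Big[a'(1+p'K')+\frac T{a'K'^2}\Big].\tag{9}$$
Choose $K$ by Lemma C.1, so that $W_{n,p}(K)\le4\Phi(n,\mathcal P)$.

**Known weights.** Take $a'=1$ and $K'=K$. The last sum in (7) vanishes because $\gamma_{t,i}=0$. The bracket in (9) is at most $W_{n,p}(K)$. This proves the dynamic bound in (i). For a fixed comparator, take every $K_e=T$ instead. Then each $\Delta_e$ is $O(\beta\ell)$, which proves the static bound.

**Unknown weights.** Let $a=1/\mu$, and let $K^*$ minimize $W_{a,p'}$ over the integers in $[1,T]$. Set $a'=\min\{a,K^*\}$ and $K'=\lfloor K^*/a'\rfloor$.

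- If $K^*\ge a$, then (8) is nonpositive and $K^*/(2a)\le K'\le K^*/a$. The bracket in (9) is at most $4W_{a,p'}(K^*)$.
- If $K^*<a$, then $K'=1$ and the bracket equals $W_{a,p'}(K^*)$. The last sum in (7) is at most $nT/K^*\le nW_{a,p'}(K^*)$.

In both cases, Lemma C.1 proves (ii). ∎

**Verification of Remark 3.7.** On a link, the modified gradient $g=\phi'+h$ satisfies $|g|\le4\le\beta$. Since $\phi''\ge2\mu$, it also satisfies $g^2\le4\phi''+8\lambda^2\le4\chi\phi''$. With the rate $\eta_0/\chi$, links again contribute nothing to the last sum in (7). Their bound in (9) grows by at most the factor $\chi$.

## D Proof of Theorem 4.1

We construct random cost sequences and bound the average regret from below. Some realization then attains the bound. Splitting time into blocks is standard [3].

**Choice of blocks.** Given $a\in[1,\infty]$ and $p\ge0$, let $r(B)=\min\{1,a\sqrt{B/T}\}$. Let $B$ be the largest integer in $[1,T]$ with $(B-1)r(B)\le p$, and write $r=r(B)$. We claim that
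$$r\sqrt{BT}=\min\{\sqrt{BT},aB\}\ge\Phi(a,p)/3.$$
This is clear if $B=T$. Otherwise $B\,r(B+1)>p$, so $B>p$ and $aB\sqrt{2B/T}>p$. Hence $B\ge(1+p)/2$ and $aB\ge\max\{a,(aTp^2/2)^{1/3}\}$, which proves the claim.

Split the rounds into $B$ consecutive blocks with lengths $H_j\in[T/(2B),2T/B]$. Then
$$(B-1)r\le p,\qquad r\sqrt{H_j}\le\sqrt2\,a,\qquad\sum_jr\sqrt{H_j}\ge\Phi(a,p)/5.\tag{10}$$
We also use that a sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/3}$. This follows from Hölder's inequality and its second and fourth moments.

**Proof of (i).** Take all utilities equal to $1$ and $\Lambda_t=0$. Let $P_{t,ii}=0$ and $P_{t,ij}=P_{t,ji}=-(1+\zeta_{t,ij})/2$, where the $\zeta_{t,ij}$ are independent uniform signs. In terms of the link weights $w$, and up to a term independent of $w$,
$$f_t=\bar f(w)-\langle\zeta_t,w\rangle,\qquad\bar f(w)=\|w-\tfrac12\mathbf 1\|^2+\tfrac12\sum_i\Big(\sum_{j\ne i}w_{ij}\Big)^2.$$
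The gradient of $\bar f$ vanishes at $\bar w=\mathbf 1/(2n)$. The learner's play is independent of $\zeta_t$, so its expected cost per round is at least $\bar f(\bar w)$.

Form $\lfloor n/2\rfloor$ disjoint pairs of satellites. The links between any two pairs form a 4-cycle. This gives $M$ link-disjoint cycles, with $n^2/25\le M\le n^2/8$. Let $z_k$ have alternating entries $\pm1$ on cycle $k$ and zeros elsewhere. Adding a multiple of $z_k$ changes no degree.

Use (10) with $a=n$ and $p=\mathcal P$, and put $\varepsilon=r/(12n)$. In block $j$, use the comparator
$$\bar w+\varepsilon\sum_ks_{jk}z_k,$$
where $s_{jk}\in\{\pm1\}$ is the sign of $\sum_{t\in\text{block }j}\langle\zeta_t,z_k\rangle$. Its weights lie in $[0,1/n]$ and its degrees are below $1/2$, so it is feasible. Each change of block moves its Laplacian by at most $2\varepsilon\sqrt{8M}\le r$. Its path length is thus at most $\mathcal P$.

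Each cycle contributes expected regret at least
$$\varepsilon\sqrt{4H_j/3}-4\varepsilon^2H_j\ge\varepsilon\sqrt{H_j}/2$$
in block $j$. Summing over cycles and blocks gives at least $n\,\Phi(n,\mathcal P)/3000$.

**Proof of (ii).** Draw $\vartheta_1,\dots,\vartheta_M$ independently from the density $2n\cos^2(\pi n\vartheta)$ on $[-1/(2n),1/(2n)]$. This prior has Fisher information $4\pi^2n^2\le40n^2$. Let $z=\sum_k\vartheta_kz_k$. Use the costs of (i), but let the signs $\zeta_{t,e}$ be conditionally independent with means $2z_e$.

Given $z$, the expected cost $\bar f(w)-2\langle z,w\rangle$ has zero gradient at the feasible point $\bar w+z$. The excess expected cost of $w$ over this fixed comparator is at least
$$\|w-\bar w-z\|^2\ge4\sum_k\big(\langle w,z_k\rangle/4-\vartheta_k\big)^2.$$
One round carries Fisher information $4/(1/4-\vartheta_k^2)\le18$ about $\vartheta_k$.

For a smooth prior vanishing at the endpoints of its interval, the van Trees inequality [17] bounds the Bayes squared error of any estimator below by $1/(I+I_0)$. Here $I$ is the average Fisher information of the data and $I_0$ is that of the prior. The expected regret is therefore at least
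$$\sum_{t=1}^T\frac{4M}{18(t-1)+40n^2}\ge\frac{2M}9\ln\Big(1+\frac{9T}{20n^2}\Big)\ge c\,n^2\ln(1+T/n^2).$$

**Proof of (iii).** Fix a matching with $M'=\lfloor n/2\rfloor$ links, and set all utilities to $\sqrt\mu$. Let $P_t$ equal $-1$ on the matching and $0$ elsewhere. Give both endpoints of matching link $k$ the weight $\Lambda_{t,ii}=\zeta_{t,k}/2$, with independent uniform signs. An unmatched satellite has weight $0$.

The reward has mean zero. Writing $w_k$ for the weight of matching link $k$, the expected cost of any feasible play is at least
$$\mu\sum_k\big[(1-w_k)^2+w_k^2\big]\ge\mu M'/2.$$

Use (10) with $a=1/\mu$ and $p=\mathcal P/\sqrt n$, and put $\varepsilon=r/12$. In block $j$, the comparator is supported on the matching, with $w_k=1/2+\varepsilon s_{jk}$. Here $s_{jk}\in\{\pm1\}$ is the sign of $\sum_{t\in\text{block }j}\zeta_{t,k}$. Each change of block moves its Laplacian by at most $4\varepsilon\sqrt{M'}\le r\sqrt n$. Its path length is thus at most $\mathcal P$.

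The comparator's cost in round $t$ is $M'(\mu/2+2\mu\varepsilon^2)-\sum_k\zeta_{t,k}w_k$. Each matching link therefore contributes expected regret at least
$$\varepsilon\sqrt{H_j/3}-2\mu\varepsilon^2H_j\ge\varepsilon\sqrt{H_j}/3$$
in block $j$. Summing and using (10) gives at least $M'\,\Phi(1/\mu,\mathcal P/\sqrt n)/180$. ∎
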